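# On an Elementary Proof of the Optimality of Moderated Kernel-Embedding Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Li and Yuan showed that moderating a kernel embedding yields goodness-of-fit tests that are minimax optimal, and that can adapt to unknown smoothness at the smallest possible cost. We give a short, self-contained proof of these results, for the same statistics, thresholds and alternatives. Replacing the eigenfunctions by random signs turns the null statistic into a sum of independent terms, so that no martingale limit theory is needed. A single second moment controls the power, and a single lemma gives both lower bounds. The tools are Taylor's formula and the inequalities of Cauchy–Schwarz and Chebyshev.

## 1 Introduction

Embedding distributions into a reproducing kernel Hilbert space (RKHS) makes it possible to compare them on any domain that carries a kernel. The distance between two embeddings, known as the maximum mean discrepancy (MMD), underlies a widely used family of tests (Gretton et al., 2012), and regularized versions go back to Harchaoui et al. (2007). The optimality of such tests for goodness of fit was established by Balasubramanian, Li and Yuan (2017), hereafter BLY. Our aim is a simpler proof of their result.

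Let $X_1,\dots,X_n$ be independent draws from $P$, and consider testing $H_0:P=P_0$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_0)$. With $u=dP/dP_0-1$, the departure from the null is measured by $\chi^2=\|u\|^2$. Smoothness is measured through the RKHS $\mathcal H(K)$ of a kernel $K$. Fix $M>0$, and let $\mathcal F(0)$ be the ball of radius $M$ in $\mathcal H(K)$. For $\theta>0$, let $\mathcal F(\theta)$ consist of those $u$ for which every $R>0$ admits an $f_R\in\mathcal H(K)$ with
$$
\|f_R\|_K\le R\qquad\text{and}\qquad\|u-f_R\|\le MR^{-1/\theta}.
$$
The alternative is $\mathcal P(\Delta,\theta)=\{P\ll P_0:u\in\mathcal F(\theta),\ \chi^2\ge\Delta\}$.

Suppose the eigenvalues of $K$ are of order $k^{-2s}$. BLY prove that a moderated MMD test attains the detection boundary $n^{-4s/(4s+\theta+1)}$, and that no test does better when $\theta<2s-1$. When $\theta$ is unknown, they prove the corresponding statements with $n/\sqrt{\log\log n}$ in place of $n$. Under the null, their proof uses the martingale central limit theorem, the moment calculations of Hall (1984) and the martingale Berry–Esseen theorem of Haeusler (1988). Under the alternative, it splits the statistic into three parts and bounds each by a different argument.

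Later work has widened the scope to general regularizers, estimated covariance operators and two-sample problems (Hagrass et al., 2024; Hagrass and Sriperumbudur, 2026; Li and Yuan, 2026). These papers avoid the null limit by using conservative or permutation thresholds. Their adaptive rates carry at least $\log\log n$ where BLY have $\sqrt{\log\log n}$, so they do not recover the full result.

We derive the full result from three finite-sample lemmas, each proved from scratch.

The first lemma is the main simplification. Under the null, the statistic is an off-diagonal quadratic form in the array of eigenfunction values at the sample points. We replace the rows of this array by random signs. The columns then become independent, and we replace their contributions by normal variables. The resulting bound gives both the normal limit and the level of the adaptive test. Replacement is the method of Lindeberg (1922), extended to nonlinear statistics by Rotar' (1979), Chatterjee (2006) and Mossel et al. (2010). The closest application is that of Huang et al. (2023), who treat kernel U-statistics by spectral truncation, Gaussian replacement and an anti-concentration inequality. Signs keep the array bounded and make the diagonal terms constant, and we need neither truncation nor anti-concentration. We also avoid the iterated kernels of Hall (1984) and the contractions of Döbler and Peccati (2019).

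The second lemma bounds the type II error. Like the earlier proofs it ends with Chebyshev's inequality, but the whole variance is reduced to one second moment, which Schur's test bounds in one line. A power criterion of similar form appears in Li and Yuan (2026, Lemma 5) for two-sample permutation tests. For the bias we use the standard variational form of Tikhonov regularization (see Cucker and Zhou, 2007).

The third lemma gives both lower bounds. Its ideas are not new: as BLY do, we use the random signs of Ingster (1993) and the mixing over scales of Spokoiny (1996) and Ingster (2000). The saving is that one argument covers both bounds, and that membership in $\mathcal F(\theta)$ is checked with $f_R=0$ or $f_R=u$.

Section 2 lists the assumptions. Sections 3 and 4 state the results for known and unknown $\theta$. Our Theorems 1–5 are Theorems 2–6 of BLY; their Theorem 1 is a motivating result on the unmoderated test and is not treated here. Section 5 contains the proofs. An appendix, on which the theorems do not depend, determines how far the restriction on $\theta$ in the lower bound can be relaxed.

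## 2 Background and notation

Following BLY, we assume that
$$
K(x,y)=\sum_{k\ge1}\lambda_k\varphi_k(x)\varphi_k(y),
$$
where the $\varphi_k$ are orthonormal in $L_2(P_0)$ and, for some $s>1/2$ and $B\ge1$,
$$
\mathbb E_0\varphi_k(X)=0,\qquad|\varphi_k|\le B,\qquad0<\lambda_k\asymp k^{-2s}.\tag{1}
$$
Here $\mathbb E_0$ is expectation under $H_0$. The space $\mathcal H(K)$ consists of the functions $f=\sum b_k\varphi_k$ with $\|f\|_K^2=\sum b_k^2/\lambda_k<\infty$. BLY also assume that the $\varphi_k$ are complete, which we do not need.

A test is a function $\psi$ of the sample with values in $[0,1]$. Its type II error is
$$
\beta(\psi;\Delta,\theta)=\sup_{P\in\mathcal P(\Delta,\theta)}\mathbb E_P(1-\psi),
$$
which is nonincreasing in $\Delta$. Unless stated otherwise, $C$ and the constants implicit in $\asymp$ depend only on $K$, $P_0$ and $M$. The value of $C$ may change from line to line.

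## 3 Optimality of the moderated MMD test

### 3.1 The test statistic

For $0<\varrho\le1$, put
$$
w_k=\frac{\lambda_k}{\lambda_k+\varrho^2},\qquad v=\sum_kw_k^2,\qquad\tilde K(x,y)=\sum_kw_k\varphi_k(x)\varphi_k(y).
$$
Since $w_k\asymp\min\{1,(\varrho^{-1/s}/k)^{2s}\}$ and $2s>1$, summing over $k$ gives
$$
v\asymp\sum_kw_k\asymp\varrho^{-1/s}.\tag{2}
$$
The squared moderated MMD between $P$ and $P_0$ is $\eta^2=\sum_kw_ka_k^2$, where $a_k=\mathbb E_P\varphi_k(X)$. The statistic of BLY is its empirical version, standardized after removal of the diagonal:
$$
T_{n,\varrho}=\frac1{n\sqrt{2v}}\sum_{i\ne j}\tilde K(X_i,X_j).
$$

### 3.2 Operating characteristics

We begin with the behavior under the null.

**Theorem 1.** *If $\varrho_n\to0$ and $n\varrho_n^{1/(2s)}\to\infty$, then $T_{n,\varrho_n}\to N(0,1)$ in distribution under $H_0$.*

Thus the test $\psi_n=\mathbf 1\{T_{n,\varrho_n}>z_{1-\alpha}\}$, with $z_{1-\alpha}$ the standard normal quantile, has asymptotic level $\alpha$. To describe its power, write
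$$
r_n=n^{-4s/(4s+\theta+1)}.
$$

**Theorem 2.** *Let $\theta\ge0$, $c>0$ and $\varrho_n=cn^{-2s(\theta+1)/(4s+\theta+1)}$. If $\Delta_n/r_n\to\infty$, then $\beta(\psi_n;\Delta_n,\theta)\to0$.*

### 3.3 Minimax optimality

The matching lower bound applies to all tests.

**Theorem 3.** *Let $0\le\theta<2s-1$. If $\limsup_n\Delta_n/r_n<\infty$, then*
$$
\liminf_{n\to\infty}\ \inf_\psi\,\big[\mathbb E_0\psi+\beta(\psi;\Delta_n,\theta)\big]>0.
$$

The range of $\theta$ here is the one in BLY's theorem. Their introduction describes the rate as optimal for all $\theta\ge0$, but some restriction is necessary. In the appendix we show that the conclusion holds for $\theta\le4s-1$ and can fail for every larger $\theta$.

## 4 Adaptation

The choice of $\varrho_n$ in Theorem 2 requires knowing $\theta$. To remove this requirement, put
$$
\varepsilon_n=\frac{\sqrt{\log\log n}}n,\qquad\delta_n(\theta)=\varepsilon_n^{4s/(4s+\theta+1)}.
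$$
Let $\Lambda_n$ be the grid $\varepsilon_n^{2s},\,2\varepsilon_n^{2s},\,4\varepsilon_n^{2s},\dots$, ending at its first point that is at least $\varepsilon_n^{2s/(4s+1)}$. The adaptive statistic of BLY is
$$
\tilde T_n=\max_{\varrho\in\Lambda_n}T_{n,\varrho}.
$$

**Theorem 4.** *Let $t_n=\sqrt{3\log\log n}$.*

*(i) $P_0(\tilde T_n\ge t_n)\to0$.*

*(ii) There is a constant $c_1>0$ such that, if $\Delta_n(\theta)\ge c_1\delta_n(\theta)$ for all $\theta\ge0$, then*
$$
\inf_{\theta\ge0}\ \inf_{P\in\mathcal P(\Delta_n(\theta),\theta)}P(\tilde T_n\ge t_n)\to1.
$$

By (i), the upper $\alpha$ quantile of $\tilde T_n$ under $H_0$ is eventually below $t_n$. Hence (ii) also covers the test calibrated by that quantile. The iterated logarithm cannot be avoided.

**Theorem 5.** *Let $0<\theta_1<\theta_2<2s-1$. There is a constant $c_2>0$ such that, if $\limsup_n\sup_{\theta\in[\theta_1,\theta_2]}\Delta_n(\theta)/\delta_n(\theta)\le c_2$, then*
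$$
\inf_\psi\Big[\mathbb E_0\psi+\sup_{\theta\in[\theta_1,\theta_2]}\beta(\psi;\Delta_n(\theta),\theta)\Big]\to1.
$$

## 5 Proofs

Throughout, $n\ge2$, $0<\varrho\le1$ and $T=T_{n,\varrho}$. Random signs are independent and uniform on $\{-1,1\}$.

### Proof of Theorem 1

We prove a quantitative statement, which will be used again for Theorem 4.

**Lemma 1.** *Let $Z\sim N(0,1)$, and let $g$ be bounded with three bounded continuous derivatives. Then*
$$
\Big|\mathbb E_0g(T)-\mathbb Eg\big(\sqrt{1-1/n}\,Z\big)\Big|\le C\|g'''\|_\infty\Big(\frac1{\sqrt v}+\frac{\sqrt v}n\Big).
$$

By (2), the hypotheses of Theorem 1 say exactly that both terms on the right tend to zero. Such functions $g$ determine convergence in distribution, so it suffices to prove the lemma.

Suppose that, conditionally on some $\sigma$-field, $W$ is constant and $D,D'$ have the same first two moments. Taylor's formula at $W$ gives
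$$
|\mathbb Eg(W+D)-\mathbb Eg(W+D')|\le\tfrac16\|g'''\|_\infty\big(\mathbb E|D|^3+\mathbb E|D'|^3\big).\tag{3}
$$
We apply this along the rows, and then along the columns, of the array $Y_{ik}=\varphi_k(X_i)$ in
$$
T=\frac1{n\sqrt{2v}}\sum_{i\ne j}\sum_kw_kY_{ik}Y_{jk}.
$$

**Rows.** The rows are independent, and
$$
\mathbb EY_{ik}=0,\qquad\mathbb EY_{ik}Y_{il}=\mathbf 1\{k=l\},\qquad|Y_{ik}|\le B.\tag{4}
$$
A row of random signs also satisfies (4). Replace the rows by such rows, one at a time. In any of the arrays encountered, the terms involving row $i$ add up to
$$
D=\sum_{j\ne i}\Big(\frac{\sqrt2}{n\sqrt v}\sum_kw_kY_{ik}Y_{jk}\Big).
$$
Given the other rows, $D$ is linear in row $i$ with absolutely summable coefficients. By (4), its first two conditional moments do not change when row $i$ is replaced. So (3) applies.

To bound $\mathbb E|D|^3$, condition instead on row $i$. The $n-1$ summands of $D$ are then independent and centered. By (2), each is bounded by $b=C\sqrt v/n$. By (4), their variances add up to
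$$
\frac{2(n-1)}{n^2v}\sum_kw_k^2Y_{ik}^2\le\frac{2B^2}n=:\sigma^2.
$$
Hence $\mathbb ED^2\le\sigma^2$, and expanding the fourth power gives $\mathbb ED^4\le3\sigma^4+b^2\sigma^2$. By Cauchy–Schwarz,
$$
\mathbb E|D|^3\le\sigma^2(\sqrt3\,\sigma+b)\le\frac Cn\Big(\frac1{\sqrt n}+\frac{\sqrt v}n\Big).
$$
There are $n$ replacements, and $2/\sqrt n\le1/\sqrt v+\sqrt v/n$. Their total error is therefore within the bound of the lemma.

**Columns.** Now that all entries are signs, the statistic equals
$$
\sum_k\frac{w_k}{\sqrt v}\,\zeta_k,\qquad\text{where}\quad\zeta_k=\frac{S_k^2-1}{\sqrt2},\quad S_k=\frac1{\sqrt n}\sum_iY_{ik}.
$$
The $\zeta_k$ are independent and centered. Since $\mathbb ES_k^4=3-2/n$ and $\mathbb ES_k^6\le15$, they have variance $1-1/n$ and satisfy $\mathbb E|\zeta_k|^3\le C$. Replace them one at a time by independent $N(0,1-1/n)$ variables. By (3) and $w_k\le1$, the total error is at most
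$$
C\|g'''\|_\infty\sum_k\frac{w_k^3}{v^{3/2}}\le\frac{C\|g'''\|_\infty}{\sqrt v}.
$$
Since $\sum_kw_k^2/v=1$, the successive sums converge in $L_2$ to a $N(0,1-1/n)$ variable. This proves the lemma. ∎

### Proof of Theorem 2

We again prove a bound that holds for each $n$.

**Lemma 2.** *Let $\theta\ge0$ and $\Delta\ge2(M^2+1)\varrho^{2/(\theta+1)}$. For every $P\in\mathcal P(\Delta,\theta)$,*
$$
P\Big(T\le\frac{n\Delta}{12\sqrt v}\Big)\le96B\,\frac{\sqrt v}n\Big(1+\frac1\Delta\Big).
$$

In Theorem 2, both $\varrho_n^{2/(\theta+1)}$ and, by (2), $\sqrt v/n$ are $O(r_n)$. So the lemma applies for large $n$, its threshold tends to infinity, and its right side is $O(r_n+r_n/\Delta_n)=o(1)$. It suffices to prove the lemma.

**Mean.** Let $f=\sum b_k\varphi_k\in\mathcal H(K)$. Sum the inequalities $w_ka_k^2\ge2a_kb_k-b_k^2/w_k$. Since $a_k=\langle u,\varphi_k\rangle$ and $1/w_k=1+\varrho^2/\lambda_k$, this gives
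$$
\eta^2\ge2\langle u,f\rangle-\|f\|^2-\varrho^2\|f\|_K^2=\chi^2-\|u-f\|^2-\varrho^2\|f\|_K^2.
$$
Take $f=u$ if $\theta=0$, and $f=f_R$ with $R=\varrho^{-\theta/(\theta+1)}$ otherwise. Whenever $u\in\mathcal F(\theta)$, we obtain
$$
\chi^2-\eta^2\le(M^2+1)\varrho^{2/(\theta+1)}.\tag{5}
$$
The assumption on $\Delta$ now gives $\eta^2\ge\chi^2/2$, so
$$
m:=\mathbb E_PT=\frac{(n-1)\eta^2}{\sqrt{2v}}\ge\frac{n\chi^2}{6\sqrt v}.\tag{6}
$$

**Variance.** Write $h_{ij}=\tilde K(X_i,X_j)$, $p=1+u$ and $\tau=B\|p\|=B\sqrt{1+\chi^2}$. By symmetry and $2p(x)p(y)\le p(x)^2+p(y)^2$,
$$
\mathbb E_Ph_{12}^2\le\iint\tilde K(x,y)^2p(x)^2\,dP_0(y)\,dP_0(x)=\int p^2\sum_kw_k^2\varphi_k^2\,dP_0\le\tau^2v.
$$
This moment also controls the covariances. Let $\Phi=(\sqrt{w_k}\,\varphi_k(X_1))_{k\ge1}$, $\mu=\mathbb E_P\Phi$ and $\Sigma=\mathbb E_P\Phi\Phi^\top$. Then $\sum_k\mu_k^2=\eta^2$ and $\sum_{k,l}\Sigma_{kl}^2=\mathbb E_Ph_{12}^2$. By Cauchy–Schwarz,
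$$
0\le\mathbb E_Ph_{12}h_{13}=\sum_{k,l}\Sigma_{kl}\mu_k\mu_l\le\tau\sqrt v\,\eta^2.
$$
Terms $h_{ij}$ with disjoint index pairs are independent. Counting the remaining pairs,
$$
\operatorname{Var}_PT\le\frac{2n(n-1)\mathbb E_Ph_{12}^2+4n(n-1)(n-2)\mathbb E_Ph_{12}h_{13}}{2n^2v}\le\tau^2+3\tau m.
$$
If $m\ge\tau$, Chebyshev's inequality gives $P(T\le m/2)\le16\tau/m$. If $m<\tau$, this bound is trivial. The lemma follows from (6), $\tau\le B(1+\chi^2)$ and $\chi^2\ge\Delta$. ∎

### Proof of Theorem 3

The next lemma allows several values of $\theta$ at once, so that it also covers Theorem 5.

**Lemma 3.** *There is a $\kappa\in(0,1]$, depending only on $K,P_0,M$, with the following property. Let $\vartheta_j\in[0,2s-1]$ and $d_j\in(0,1]$ for $1\le j\le J$. Suppose that the integers $N_j=\lfloor\kappa d_j^{-(\vartheta_j+1)/(2s)}\rfloor$ satisfy $N_1\ge1$ and $N_{j+1}\ge2N_j$. Then every test $\psi$ satisfies*
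$$
\mathbb E_0\psi+\max_j\beta(\psi;d_j,\vartheta_j)\ge\frac1{(1+\sqrt V)^2},\qquad V=\frac1J\max_j\exp\Big(\frac{n^2}\kappa\,d_j^{(4s+\vartheta_j+1)/(2s)}\Big).
$$

In Theorem 3 there is an $A>0$ with $\Delta_n\le Ar_n$ for large $n$. Take $J=1$, $\vartheta_1=\theta$ and $d_1=Ar_n$. The lemma applies for large $n$, and $V$ does not depend on $n$. So it suffices to prove the lemma.

**Alternatives.** Fix $j$ and drop it from the notation. For signs $\xi_k$, let
$$
u_\xi=\sqrt{d/N}\sum_{N<k\le2N}\xi_k\varphi_k.
$$
Then $\mathbb E_0u_\xi=0$ and $\|u_\xi\|^2=d$. By (1) and $\vartheta+1\le2s$,
$$
|u_\xi|\le B\sqrt{Nd}\le B\sqrt\kappa,\qquad\|u_\xi\|_K\le CN^s\sqrt d\le C\kappa^sd^{-\vartheta/2}.
$$
Choose $\kappa$ so that $B\sqrt\kappa\le1$ and $C\kappa^s\le\min(1,M)^{4s}$. Then $1+u_\xi$ is a density.

If $\vartheta=0$, we have $\|u_\xi\|_K\le M$. If $\vartheta>0$, we have $\|u_\xi\|_K\le R_0:=(M/\sqrt d)^\vartheta$. For $R\ge R_0$ take $f_R=u_\xi$. For $R<R_0$ take $f_R=0$, which is allowed because $\|u_\xi\|=MR_0^{-1/\vartheta}$. In all cases $1+u_\xi$ is the density of a member of $\mathcal P(d,\vartheta)$.

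**Second moment.** Let $L_j$ be the average over $\xi$ of $\prod_i(1+u_\xi(X_i))$. For any two of our alternatives $u,u'$,
$$
0\le\mathbb E_0\prod_i(1+u(X_i))(1+u'(X_i))=(1+\langle u,u'\rangle)^n\le e^{n\langle u,u'\rangle},\tag{7}
$$
where the last step uses $1+\langle u,u'\rangle=\langle1+u,1+u'\rangle\ge0$. Averaging over the signs, and using $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$
\mathbb E_0L_j^2\le\cosh^{N_j}(nd_j/N_j)\le\exp\Big(\frac{n^2d_j^2}{2N_j}\Big)\le JV.
$$
For $j\ne j'$ the blocks of indices are disjoint, so the identity in (7) gives $\mathbb E_0L_jL_{j'}=1$. Hence $L=J^{-1}\sum_jL_j$ satisfies $\mathbb E_0(L-1)^2\le V$.

Let $r$ be the sum of errors in the lemma; we may assume $r\le1$. Since $\mathbb E_0\psi L$ is the average power over our alternatives and $\mathbb E_0\psi^2\le r$,
$$
1-r\le\mathbb E_0\psi(L-1)\le\sqrt{rV}.\tag{8}
$$
Thus $1\le\sqrt r\,(1+\sqrt V)$, as claimed. ∎

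### Proof of Theorem 4

Take $n$ so large that $\Lambda_n\subset(0,1]$ and $t_n\ge1$.

**Type I error.** Fix a smooth $g$ with $\mathbf 1_{[0,\infty)}\le g\le\mathbf 1_{[-1,\infty)}$. Applying Lemma 1 to $g(\cdot-t_n)$ and using (2),
$$
P_0(T_{n,\varrho}\ge t_n)\le e^{-(t_n-1)^2/2}+C\varrho^{1/(2s)}+Cn^{-1}\varrho^{-1/(2s)}.
$$
Sum over the $O(\log n)$ points of $\Lambda_n$. The first term is $(\log n)^{-3/2+o(1)}$, and the other two form geometric series. Therefore
$$
P_0(\tilde T_n\ge t_n)\le(\log n)^{-1/2+o(1)}+C\varepsilon_n^{1/(4s+1)}+\frac C{n\varepsilon_n}\to0.
$$

**Type II error.** Let $\theta\ge0$ and $\delta=\delta_n(\theta)\le1$. The number $\delta^{(\theta+1)/2}$ lies between $\varepsilon_n^{2s}$ and $\varepsilon_n^{2s/(4s+1)}$. So some $\varrho\in\Lambda_n$ satisfies $\frac12\delta^{(\theta+1)/2}\le\varrho\le\delta^{(\theta+1)/2}$. For this $\varrho$, by (2),
$$
\varrho^{2/(\theta+1)}\le\delta,\qquad\frac{\sqrt v}n\le\frac{C\delta^{-(\theta+1)/(4s)}}n=\frac{C\delta}{\sqrt{\log\log n}}.
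$$
With this last $C$, take $c_1=\max\{2(M^2+1),12\sqrt3\,C\}$. Lemma 2 applies with $\Delta=c_1\delta$, and its threshold is at least $t_n$. Hence every $P\in\mathcal P(c_1\delta,\theta)$ satisfies
$$
P(\tilde T_n<t_n)\le\frac{96BC(1+1/c_1)}{\sqrt{\log\log n}}.
$$
The right side tends to zero and depends on neither $\theta$ nor $P$. ∎

### Proof of Theorem 5

Let $c_2=\sqrt\kappa/4$. We apply Lemma 3 with
$$
J=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad\vartheta_j=\theta_1+\frac jJ(\theta_2-\theta_1),\qquad d_j=2c_2\delta_n(\vartheta_j).
$$
For large $n$ we have $\Delta_n(\vartheta_j)\le d_j\le1$ for all $j$. Uniformly in $j$,
$$
\log N_j=\frac{2(\vartheta_j+1)}{4s+\vartheta_j+1}\log\frac1{\varepsilon_n}+O(1).
$$
The fraction has derivative at least $2/(9s)$ on $[0,2s-1]$. So $N_1\to\infty$, and the gaps $\log N_{j+1}-\log N_j$ are eventually at least a positive multiple of $\sqrt{\log n}$. The lemma therefore applies.

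Since $2c_2\le1$ and the exponent of $d_j$ in $V$ exceeds $2$,
$$
V\le J^{-1}\exp\big(4c_2^2n^2\varepsilon_n^2/\kappa\big)=J^{-1}(\log n)^{1/4}\to0.
$$
Thus the infimum in Theorem 5 is at least $1-o(1)$. The test $\psi=0$ shows that it is at most $1$. ∎

## Appendix: The range of $\theta$ in Theorem 3

**Proposition.** *(i) The conclusion of Theorem 3 holds for all $0\le\theta\le4s-1$.*

*(ii) For each $s>1/2$ there is a pair $(P_0,K)$ satisfying (1), with $\{\varphi_k\}$ complete among the mean-zero functions, for which that conclusion fails at every $\theta>4s-1$.*

The range in (i), and the use of sparse perturbations to reach it, are due to Hagrass et al. (2024, Theorem 2), who work with closely related smoothness classes. In this appendix constants may depend on $\theta$.

**Proof of (i).** Take $d=Ar_n$ and $N$ as in the proof of Theorem 3, so that $n^2d^2/N=O(1)$. Put
$$
q=\min\{N,\lfloor1/(B^2d)\rfloor\},\qquad\ell=\lfloor N/q\rfloor.
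$$
Fix $q$ disjoint blocks of $\ell$ indices in $(N,2N]$. Independently in each block, choose a uniform index $k_j$ and a random sign $\xi_j$, and set $u=\sqrt{d/q}\sum_j\xi_j\varphi_{k_j}$. Then $|u|\le1$ and $\|u\|^2=d$. The bound on $\|u\|_K$ is unchanged, so $u\in\mathcal F(\theta)$ as before.

By (7), the averaged likelihood ratio satisfies
$$
\mathbb E_0L^2\le\Big(1+\frac{\cosh t-1}\ell\Big)^q,\qquad t=\frac{nd}q.
$$
Here $t=O(nd/N+nd^2)$, which is bounded because $\theta\le4s-1$. As $q\ell\ge N/2$, we get $\log\mathbb E_0L^2=O(qt^2/\ell)=O(n^2d^2/N)=O(1)$. The argument in (8) finishes the proof. ∎

**Proof of (ii).** Let $P_0$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $\lambda_k=k^{-2s}$. Let the $\varphi_k$ be the Walsh functions $\prod_{i\in S}x_i$, with $S$ finite and nonempty. Place those with $|S|\ge2$ at the positions $k=2,4,8,\dots$, and the coordinates $x_i$ at all other positions.

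Let $1+u$ be a density with $u=\sum a_k\varphi_k\in\mathcal F(\theta)$. Apply (5) with $\varrho=N^{-s}$. Since $1-w_k\ge1/2$ for $k\ge N$,
$$
\sum_{k\ge N}a_k^2\le CN^{-2s/(\theta+1)}\qquad\text{for all }N\ge1.\tag{9}
$$
In particular $\sum_j|a_{2^j}|\le C$. The remaining part of $u$ has the form $\sum_i\gamma_ix_i$, and it is at least $-1-C$ almost surely because $u\ge-1$. Take its conditional expectation given $x_1,\dots,x_l$, and choose these signs opposite to those of the $\gamma_i$. This gives $\sum_{i\le l}|\gamma_i|\le1+C$ for every $l$. Hence $\sum_k|a_k|\le C$.

With $N=\lceil n^{(\theta+1)/(2s)}\rceil$, (9) now yields
$$
\chi^2\le C\max_{k\le N}|a_k|+C/n.\tag{10}
$$
Let $\hat a_k=n^{-1}\sum_i\varphi_k(X_i)$. Since $|\varphi_k|\le1$, the inequality of Hoeffding (1963) gives $P(|\hat a_k-a_k|>t)\le2e^{-nt^2/2}$. Under every $P$, with probability at least $1-2/n$, we therefore have
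$$
\max_{k\le N}|\hat a_k-a_k|\le\sqrt{2\log(nN)/n}.
$$
Reject $H_0$ when $\max_{k\le N}|\hat a_k|$ exceeds this bound. By (10), both errors tend to zero whenever $\Delta_n/\sqrt{(\log n)/n}\to\infty$. For $\theta>4s-1$, this includes $\Delta_n=r_n$. ∎
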